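# Protective Perturbations Can Outlast an Aliased Resize: Barcodes and the Exact Exponent of an Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**—While an antialiased resize by an unknown factor in $[1,S]$ limits the worst-case protection of an immunized photo to order $1/\ln S$, many resizers in common use do not antialias. We determine the minimax protection against such a resize for linearized convolutional encoders under an $\ell_\infty$ budget. It does not decay to zero. Its limit is attained by white noise, a constant, or a random barcode. Our main result is the exact rate: for a generic encoder that ignores constants, the best protection exceeds this limit by $S^{-\beta+o(1)}$, where $\beta\in(0,1]$ is computed from the zeros of Dirichlet polynomials formed from the encoder's autocorrelation. For real factors, only the usual absolute value enters the formula. For integer factors, the $p$-adic absolute values enter as well and can make the gain polynomially larger. The rate is attained by explicit binary perturbations and certified by an explicit distribution over factors.

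**Index Terms**—Image immunization, adversarial perturbation, aliasing, scale robustness, minimax rates.

## I. Introduction

While a protective perturbation is added to a photo at full resolution, the editor it should disrupt sees only a smaller copy. Guo *et al.* [1] therefore asked how much protection can be guaranteed when the downscaling factor is unknown. In their spectral model, no perturbation keeps more than a fraction $C_g/\ln S$ of the per-scale optimum over a range of ratio $S$, where $C_g$ depends on the encoder. They also showed that this order is attained.

Resizers, however, come in two categories. Those of the first widen their kernel with the factor and discard high frequencies, as assumed in [1]. Those of the second keep a kernel of fixed width. Parmar *et al.* [2] found that the defaults of OpenCV, PyTorch, and TensorFlow belong to the second category and behave much like plain subsampling. Such a resize folds every frequency back into the working band, so the argument behind the logarithmic law no longer applies.

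In this paper, we ask: *what is the best worst-case protection against an aliased resize whose factor is unknown?* An answer should provide three things:

1. the protection that can be kept at all factors at once;
2. perturbations that do better on a finite range $[1,S]$;
3. a matching bound on every other perturbation.

The first is comparatively simple. A subsampled random barcode is again a random barcode, so its protection does not depend on the factor. The third is the main difficulty, because one distribution over factors must defeat all frequencies simultaneously, to polynomial accuracy.

Writing $V(S)$ for the minimax protection, our contributions are as follows:

- We show that $V(S)$ decreases to the value $V_\infty$ of the best of three scale-invariant patterns.
- We prove $V(S)-V_\infty=S^{-\beta+o(1)}$ with an explicit $\beta$, for both real and integer factors (Theorem 3). The result holds for the actual $\ell_\infty$ budget.
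- We show that every $\beta\in(0,1/2)$ occurs for a $3\times3$ gradient operator. We also give a filter with $\beta=1$ for real factors and $\beta\approx0.428$ for integer factors.
- As a by-product, we extend Fejér's extremal problem from the cosine to general cosine polynomials and determine its exponent (Corollary 7).

## II. Related Work

*Image immunization.* Protective perturbations against diffusion editors were introduced in [3], and averaging over transformations [4] is the usual way to make them robust. The worst-case objective and the linearized model used here are from [1], which treats antialiased resizes only.

*Resampling and adversarial perturbations.* Image-scaling attacks [5], [6] exploit aliasing by altering the few pixels that the resizer reads. They need the output size and the sampling grid. OmClic [7] targets a short list of known sizes. Here neither the factor nor the position of the grid is known.

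*Averages over dilations.* Erdős [8] used random dilations to find sum-free subsets. His constant was proved optimal using distributions on the integers that are nearly invariant under multiplication [9], [10]. Our proof that $V(S)\to V_\infty$ uses this idea, which does not by itself give a rate. Processes whose law survives every subsampling are studied in ergodic theory under the name strongly stationary [11]. The closest quantitative result we know is Fejér's [12]:

$$\min_w\max_\theta\sum_{s=1}^S -w_s\cos2\pi s\theta=\frac1S,$$

where $w$ ranges over probability vectors. We have not found a corresponding rate for other trigonometric polynomials.

## III. Problem Setup

*Threat model.* The owner knows the encoder and adds a single-channel perturbation whose $\ell_\infty$ budget is scaled to $1$. The owner knows neither the factor nor the offset of the sampling grid, which a crop of a few pixels changes. We therefore model the perturbation as a stationary random field $\delta:\mathbb X^2\to[-1,1]$ with continuous correlation

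$$r(x)=\mathbb E[\delta(0)\delta(x)]=\int e^{2\pi i\,x\cdot\xi}\,d\mu(\xi),\qquad r(0)\le1 .$$

A periodic image with a uniformly random offset is such a field. Conversely, a mosaic of large independent samples of a field reproduces its correlations in a single image, up to an arbitrarily small error.

*Resize model.* The editor chooses $s\in\mathbb X\cap[1,S]$ and reads $(\mathcal R_s\delta)(i)=\delta(si)$ for $i\in\mathbb Z^2$. For $\mathbb X=\mathbb Z$ this is nearest-neighbor downscaling by an integer. For $\mathbb X=\mathbb R$ it models a real factor, with native pixels much finer than the smallest sampling step.

*Objective.* We keep the local linearity of [1] and replace isotropy by a finite receptive field.

**Assumption 1** (Convolutional Jacobian). The change of the latent consists of the images $\psi_c*\mathcal R_s\delta$, for finitely many finitely supported real filters $\psi_c$.

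Put $G(\xi)=\sum_c|\hat\psi_c(\xi)|^2=\sum_{j\in\mathbb Z^2}a_j\cos(2\pi j\cdot\xi)$, with $a_{-j}=a_j$. The mean squared deviation per working pixel and the minimax value are

$$\rho_s(\delta)=\sum_ja_j\,r(sj)=\int G(s\xi)\,d\mu(\xi),\qquad V(S)=\sup_\delta\min_{s\in\mathbb X\cap[1,S]}\rho_s(\delta).\tag{1}$$

The function $G$ plays the role of the squared transfer function in [1], except that aliasing makes it periodic. We use only that $G$ is a nonnegative even trigonometric polynomial.

## IV. Revisiting Existing Protections

### A. The Limitations of Spread Spectra

A perturbation with a spectral density eventually looks like white noise to the editor.

**Theorem 1** (Whitening). *If $\mu$ has a density, then $\rho_s\to r(0)a_0\le a_0$ as $s\to\infty$.*

*Proof.* By the Riemann–Lebesgue lemma, $r(sj)\to0$ for each $j\ne0$. ∎

### B. The Limitations of the Logarithmic Law

A *direction* is a primitive vector $h\in\mathbb Z^2$, taken up to sign. Complete it to a basis $(h^*,h)$ of $\mathbb Z^2$ and write points as $xh^*+yh$. Cut the $x$-axis into unit intervals at a uniformly random offset, which cuts the plane into *stripes*. The *barcode* along $h$ gives the stripes independent uniform signs. *White noise* does the same with unit squares. Let

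$$B_h=\sum_{l\in\mathbb Z}a_{lh},\qquad V_\infty=\max\Big\{a_0,\;G(0),\;\max_hB_h\Big\}.$$

Thus $B_h$ is the mean of $G$ on the circle $\{h\cdot\xi\equiv0\bmod 1\}$. It equals $a_0$ for all but finitely many $h$.

**Theorem 2** (Invariant patterns). *At every factor $s\ge1$, white noise has $\rho_s=a_0$, the constant $1$ has $\rho_s=G(0)$, and the barcode along $h$ has $\rho_s=B_h$. Hence $V(S)\ge V_\infty$.*

*Proof.* In the three cases $r(sj)$ equals $\mathbf 1[j=0]$, $1$, and $\mathbf 1[j\in\mathbb Zh]$. Substitute in (1). ∎

For an encoder sensitive to a thin ring at a fraction $\nu$ of the Nyquist frequency, an axis-parallel barcode beats white noise by a factor of about $2/(\pi\nu)$.

Barcodes also withstand other kernels of fixed width whose bounded weights sum to one. Widen the stripes by a factor $s_{\min}$. The output then differs from a point sample only near the edge of a stripe, so $\rho_s=B_h+O(1/s_{\min})$ for all $s\ge s_{\min}$.

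It remains to find how much the owner gains from knowing that $s\le S$.

## V. Worst-Case Protection under Aliasing

*Two types of encoders.* We call $G$ *regular* if it is of one of the following types. Each type comes with a finite set $\mathcal H$ of directions and, for each $h\in\mathcal H$, coefficients indexed by $m,l\ge1$.

- **Barcode type.** Here $V_\infty>\max\{a_0,G(0)\}$ and $\mathcal H=\{h:B_h=V_\infty\}$, and we require $\sum_{l\ge1}l\,a_{lh}\ne0$ for $h\in\mathcal H$. Put $b_m=\sum_{|\det(j,h)|=m}a_j$ and $c_l=2a_{lh}$.
- **Noise type.** Here $\mathcal H=\{h:a_{lh}\ne0\text{ for some }l\ge1\}$ is nonempty and $B_h<a_0$ for all $h\in\mathcal H$, so $V_\infty=a_0$. Put $b_m=2a_{mh}$.

Among encoders of a given size with $G(0)=0$, the irregular ones lie in finitely many hyperplanes. Ties between directions, which symmetric encoders produce, are allowed.

*The exponent.* Let $v$ range over the *places*: only $\infty$ if $\mathbb X=\mathbb R$, and $\infty$ together with the primes if $\mathbb X=\mathbb Z$. Here $|n|_\infty=|n|$, and $|n|_p=p^{-i}$ when $p^i$ is the exact power of $p$ in $n$. For a finitely supported vector $\alpha=(\alpha_v)\ge0$, put $\bar\alpha=\max_v\alpha_v$ and

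$$Z_h(\alpha)=\sum_{m\ge1}b_m\prod_v|m|_v^{-\alpha_v},\qquad W_{h,v}(\gamma)=\sum_{l\ge1}c_l\,|l|_v^{\gamma}.$$

In both types $Z_h(0)<0$. In the barcode type $W_{h,v}(0)=V_\infty-a_0>0$.

Let $\gamma_v$ be the smallest positive zero of any $W_{h,v}$ with $h\in\mathcal H$, where for $v=\infty$ only zeros in $(0,1)$ count. Set $\gamma_v=\infty$ if there is none, and always in the noise type. Only finitely many $\gamma_v$ are finite. Define $\beta\in(0,1]$ by

$$\frac1\beta=\max\Bigg\{\,1+\sum_v\frac1{\gamma_v},\quad\sup_{h\in\mathcal H,\;Z_h(\alpha)=0}\frac{1+\sum_v\alpha_v/\gamma_v}{\bar\alpha}\Bigg\},\tag{2}$$

omitting the second entry if no $Z_h$ has a zero $\alpha\ge0$.

**Theorem 3** (Minimax value). *For every encoder, $V(S)$ decreases to $V_\infty$ as $S\to\infty$. For every regular encoder,*

$$V(S)=V_\infty+S^{-\beta+o(1)},$$

*and this rate is attained by $\pm1$-valued perturbations.*

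In the barcode type, $Z_h$ measures what is gained by correlating different stripes, and $W_{h,v}$ measures what is lost by breaking a stripe into pieces. Section V-A proves the lower bound and Section V-B the upper bound.

### A. Construction: Barcodes with Memory

Fix $0<\Lambda<1/\beta$ and put $\eta=S^{-1/\Lambda}$. Call $\rho_s-V_\infty$ the *gain* at $s$. We construct a field whose gain is at least a constant times $\eta$ at every factor. Choosing at random among several fields averages their gains.

Let $f$ be a stationary, mean-zero, $\pm1$-valued process on $\mathbb X$ with correlation $k$. We can lay it across the stripes, as $\delta=f(x)$, or run an independent copy $f(y)$ along each stripe. In the barcode type, (1) gives the respective gains

$$\sum_mb_m\,k(ms)\qquad\text{and}\qquad-\sum_lc_l\,\bigl(1-k(ls)\bigr).\tag{3}$$

In the noise type, the second field has gain $\sum_mb_mk(ms)$. The first expression in (3) is therefore available in both types.

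Our basic process cuts the line into intervals of length $t\in(0,\infty]$ at a random offset. Within each interval, it gives independent signs to the residue classes modulo $q$. Its correlation is

$$k_{q,t}(n)=\mathbf 1[q\mid n]\,(1-|n|/t)_+ .$$

For $\mathbb X=\mathbb R$, all moduli equal $1$ and divisibility conditions are dropped.

Let $J$ bound the indices of the nonzero $b_m$ and $c_l$. Put $\langle n\rangle_\infty=|n|/(JS)$ and $\langle n\rangle_p=|n|_p$. These lie in $(0,1]$ for $1\le n\le JS$, and $\langle ms\rangle_v=|m|_v\langle s\rangle_v$.

*Broken stripes.* Suppose $\gamma_v<\infty$, and choose $h$ with $W_{h,v}(\gamma_v)=0$. By analyticity there is $\gamma_v^+>\gamma_v$, as close as we like, with $W_{h,v}(\gamma^+_v)\ne0$. Put

$$\varphi(x)=\tfrac13\Bigl(2x^{\gamma_v}-\operatorname{sign}\bigl(W_{h,v}(\gamma_v^+)\bigr)\,x^{\gamma_v^+}\Bigr).$$

For $\gamma_v^+$ close to $\gamma_v$, this is an increasing map of $[0,1]$ into itself. It is concave if $v=\infty$, since then $\gamma_v<1$.

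Let $k(n)=1-\varphi(\min\{1,\langle n\rangle_v\})$. For $v=p$, telescoping shows that $k$ is a mixture of the $k_{p^i,\infty}$. For $v=\infty$ it is a mixture of the $k_{1,t}$, as is every continuous, convex, nonincreasing, nonnegative function on $[0,\infty)$ with value $1$ at $0$ [13]. By (3), its gain along the stripes is

$$\tfrac13\,|W_{h,v}(\gamma_v^+)|\,\langle s\rangle_v^{\gamma_v^+}.$$

Set $\gamma_v^+=\infty$ at the other places. Call $s$ *uncovered* if $\langle s\rangle_v\le\eta^{1/\gamma_v^+}$ for all $v$. The equal mixture of the fields above has positive gain everywhere, and gain at least a constant times $\eta$ at covered factors. If all $\gamma_v$ are infinite, every factor is uncovered and we omit this component. By (2), one of the next two cases applies and handles the uncovered factors.

*Balanced blocks.* Suppose $\Lambda<1+\sum_v1/\gamma_v$, and take $\gamma^+$ so close that $\Lambda<1+\sum_v1/\gamma_v^+$. Let $Q$ be the product over $p$ of the largest power of $p$ not exceeding $\eta^{-1/\gamma_p^+}$. An uncovered $s$ satisfies

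$$Q\mid s,\qquad s/Q=O\bigl(\eta^{\sum_v1/\gamma_v^+-\Lambda}\bigr)=o(1/\eta).$$

Cut each residue class modulo $Q$ into blocks of even length $N$ at a random offset, using unit cells if $\mathbb X=\mathbb R$. Fill each block independently with a uniformly random sign pattern of sum zero. For $|n|\ge1$ the correlation is $-k_{Q,QN}(n)/(N-1)$.

Take $N\sim C/\eta$. The first gain in (3) is $(|Z_h(0)|+o(1))/N$ at uncovered factors and $O(1/N)$ everywhere. For $C$ large, mixing with the broken stripes gives a gain of order at least $\eta$ at every factor.

*Long memory.* Suppose instead that $Z_h(\alpha)=0$ and $\Lambda\bar\alpha<1+\sum_v\alpha_v/\gamma_v$. Shrinking $\alpha$ preserves this inequality, so we may take $\alpha$ to be the first zero on its ray. For small $\tau>0$ and $\gamma^+$ close to $\gamma$, the vector $\alpha'=(1-\tau)\alpha$ satisfies

$$Z_h(\alpha')<0,\qquad\Lambda\bar\alpha<1+\sum_v\alpha'_v/\gamma_v^+.\tag{4}$$

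Put $K_\alpha(n)=\prod_v\langle n\rangle_v^{-\alpha_v}$. For $a\ge0$ and $0<x\le1$ we have

$$|n|_p^{-a}=1+\sum_{i\ge1}p^{ia}(1-p^{-a})\,\mathbf 1[p^i\mid n],$$

$$x^{-a}=1+a(1-x)+\int_0^1a(a+1)u^{-a-1}(1-x/u)_+\,du .$$

All weights here are nonnegative and nondecreasing in $a$. Multiplying the identities shows that, on $[1,JS]$, the function $K_\alpha-K_{\alpha'}$ is a nonnegative combination of the $k_{q,t}$.

Discard the terms with $q>JS$ or $t\le q$, which vanish on $[1,JS]$. Only $(\ln S)^{O(1)}$ moduli remain, each with total weight at most

$$q^{\bar\alpha}(1+\alpha_\infty)(JS/q)^{\alpha_\infty}=O(S^{\bar\alpha}).$$

Divide by a bound $M=S^{\bar\alpha+o(1)}$ on the sum of the weights, and put the missing mass on $k_{1,1}$. The resulting process has correlation $(K_\alpha-K_{\alpha'})/M$ on $[1,JS]$.

Its gain in (3) is $|Z_h(\alpha')|K_{\alpha'}(s)/M>0$. At uncovered factors this is at least

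$$\eta^{\Lambda\bar\alpha-\sum_v\alpha'_v/\gamma_v^++o(1)},$$

which exceeds $\eta$ for large $S$ by (4). Mixing with the broken stripes and letting $\Lambda\uparrow1/\beta$ proves the lower bound in Theorem 3.

### B. Theoretical Analysis: The Matching Upper Bound

Fix $\Lambda>1/\beta$ and put $\eta=S^{-1/\Lambda}$. Choose finite numbers $0<\gamma_v^-<\gamma_v$ with $\sum_v(1/\gamma_v^--1/\gamma_v)<\Lambda-1/\beta$. Then

$$1+\sum_v\frac1{\gamma_v^-}<\Lambda,\qquad1+\sum_v\frac{\alpha_v}{\gamma_v^-}<\Lambda\bar\alpha\quad\text{whenever }Z_h(\alpha)=0.\tag{5}$$

Since $\mu$ has mass at most $1$, every perturbation satisfies

$$\rho_s-V_\infty\le\int\bigl(\tilde G(s\xi)-V_\infty\bigr)\,d\mu(\xi)\tag{6}$$

with $\tilde G=G$. It therefore suffices to find a random factor for which $\mathbb E\,\tilde G(s\xi)$ barely exceeds $V_\infty$, whatever $\xi$ is. We first use the $\ell_\infty$ budget to improve $\tilde G$. This step is the reason why zeros of $W_{h,\infty}$ beyond $1$ do not count.

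**Lemma 4** (Budget). *In the barcode type, (6) holds for an even trigonometric polynomial $\tilde G$ with the following properties. It has the same $V_\infty$, $\mathcal H$, and $b_m$ as $G$, and $\max\{\tilde a_0,\tilde G(0)\}<V_\infty$. Moreover, $\tilde W_{h,p}>0$ on $[0,\gamma_p^-]$ and $\tilde W_{h,\infty}>0$ on $[0,\min\{\gamma_\infty^-,2\}]$.*

*Proof.* If $\gamma_\infty<\infty$, take $\tilde G=G$. Otherwise regularity gives $W_{h,\infty}>0$ on $[0,1+\tau]$ for some $\tau>0$. Put $\omega_j=2-2\cos(2\pi j\cdot\xi)$, $\Omega_h=\prod_{h'\in\mathcal H\setminus\{h\}}\omega_{h'}$, $C=2^{|\mathcal H|}$, and

$$\tilde G=G+\varepsilon\sum_{h\in\mathcal H}\Omega_h\,\bigl(C\omega_h-\omega_{nh}/n\bigr).$$

The added term vanishes on each circle $\{h\cdot\xi\equiv0\}$ with $h\in\mathcal H$, so these $B_h$ and their $b_m$ are unchanged. Its coefficients have absolute sum $O(\varepsilon)$, uniformly in $n$. For small $\varepsilon$, this keeps $\tilde a_0$, $\tilde G(0)$, and the other $\tilde B_h$ below $V_\infty$. It also keeps each $\tilde W_{h,p}$ positive on $[0,\gamma^-_p]$, since $W_{h,p}$ equals the constant $V_\infty-a_0$ for all large $p$.

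For large $n$ and $\gamma\in[0,2]$, the coefficients near $nh$ add $2\varepsilon n^{\gamma-1}(\bar\Omega_h+O(1/n))$ to $W_{h,\infty}(\gamma)$. Here $\bar\Omega_h>0$ is the mean of $\Omega_h$ on the circle of $h$. The other added coefficients on the ray of $h$ have bounded index and contribute $O(\varepsilon)$. Taking $\varepsilon$ small and then $n$ large makes $\tilde W_{h,\infty}$ positive on $[0,2]$.

To prove (6), round the pixels of $\mathcal R_s\delta$ independently to $\pm1$, preserving their conditional means. The spectral measure $\nu$ of the rounded field is the image of $\mu$ under $\xi\mapsto s\xi$, plus $1-r(0)$ times the uniform measure on the torus.

Let $\Delta_j$ denote the difference at lag $j$. Apply $\prod_{h'\in\mathcal H\setminus\{h\}}\Delta_{h'}$ to the rounded field to obtain an integer-valued field $F$ with $|F|\le C/2$. Then

$$|\Delta_{nh}F|^2\le C|\Delta_{nh}F|\le C\sum_{i=0}^{n-1}|\Delta_hF(\cdot+ih)|^2 .$$

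Taking expectations gives $\int(\tilde G-G)\,d\nu\ge0$. Hence

$$\rho_s\le\int G\,d\nu\le\int\tilde G(s\xi)\,d\mu+(1-r(0))\tilde a_0,$$

and (6) follows from $\tilde a_0\le V_\infty$. ∎

From now on we write $G$ for $\tilde G$. Its nonnegativity is not used again.

*A simplex of exponents.* Let $\mathcal J$ be a centered square of lattice points containing the support of $(a_j)$ and the bases $(h^*,h)$ for $h\in\mathcal H$. Enlarge $J$ so that it bounds all coordinates and all $2\times2$ determinants of points of $\mathcal J$. Keep only the places $\infty$ and $p\le J$, and let $d$ be their number.

Define $\kappa\in(0,1)$ by $1/\kappa=\Lambda-\sum_v1/\gamma_v^-$. Let $\Sigma\subset\mathbb R^d$ be the simplex with vertices $\kappa\mathbf 1$ and $-\gamma_v^-e_v$. It contains $0$ in its interior. If $\alpha\in\Sigma$ has barycentric weight $t$ on $\kappa\mathbf 1$, then

$$1+\sum_v\alpha_v/\gamma_v^-=t\kappa\Lambda\ge\Lambda\bar\alpha .$$

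By (5), the compact convex set $\Sigma_+=\Sigma\cap[0,\infty)^d$ contains no zero of any $Z_h$. So there is $\sigma>0$ with $Z_h\le-2\sigma$ on $\Sigma_+$. In the barcode type we also arrange $W_{h,v}\ge\sigma$ on the intervals of Lemma 4.

*Rational approximations.* For $\mathbb X=\mathbb Z$, let $\Gamma$ be the rationals whose denominators have no prime factor above $J$. For $\mathbb X=\mathbb R$, let $\Gamma=\{0\}$. For $\theta\in\mathbb R$ and $z\in\Gamma$ define, with $\ln0=-\infty$,

$$\mathcal C(\theta,z)=\{y\in\mathbb R^d:\ y_\infty\ge\ln|\theta-z|,\ \ y_p\ge\ln|z|_p\text{ for all }p\},\qquad\mathcal A(\theta)=\bigcup_{z\in\Gamma}\mathcal C(\theta,z).$$

Each $\mathcal C(\theta,z)$ is an upper orthant, so $\mathcal A(\theta)$ is an increasing set. With $\ell_m=(\ln|m|_v)_v$, we have three facts.

- **(A1)** For $1\le|m|\le J$, $\mathcal C(m\theta,mz)=\mathcal C(\theta,z)+\ell_m$. Since $m\Gamma=\Gamma$, also $\mathcal A(m\theta)=\mathcal A(\theta)+\ell_m$.
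- **(A2)** If $y\in\mathcal A(\theta)\cap\mathcal A(\theta')$, then $y+(\ln2)e_\infty\in\mathcal A(\theta+\theta')$, by the triangle and ultrametric inequalities.
- **(A3)** For $z\ne z'$, the orthants $\mathcal C(\theta,z)$ and $\mathcal C(\theta,z')$ meet only where $\sum_vy_v\ge-\ln2$, because $\prod_v|z-z'|_v\ge1$.

Put $\mathcal G=\{y:\ 0\le y_p\le\ln S\text{ for all }p,\ \sum_vy_v<-\ln2\}$.

The random factor depends on a small parameter $\lambda>0$. A quantity is *negligible*, written $\mathrm{negl}$, if for each fixed $\lambda$ and $t<1$ it is $O(\eta^t)$ as $S\to\infty$. For the rest of this proof, $o(\cdot)$ refers to $\lambda\to0$, uniformly over $S\ge S_0(\lambda)$. Both notions are uniform in the frequencies.

**Lemma 5** (Random factor). *There are a point $y^0\in\mathbb R^d$, a random vector $T$ with density $e^{-U}$, and a random factor $s\in\mathbb X\cap[1,S]$ such that:*

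*(a) $U$ is convex, $\nabla U$ is $\lambda$-Lipschitz with values in $\Sigma$, and $\partial_\infty U\ge-2$.*

*(b) The law of $\sqrt\lambda(T-y^0)$ does not depend on $S$. It tends in total variation to the standard Gaussian as $\lambda\to0$.*

*(c) We have $\kappa\sum_vy_v^0=\ln\eta$, the event $T\notin\mathcal G$ has negligible probability, and*

$$\mathbb E\cos2\pi s\theta=\mathbb P\bigl(T\in\mathcal A(\theta)\bigr)+\mathrm{negl}.$$

*Proof.* Let

$$U_0(y)=\max_{\alpha\in\Sigma}\Bigl(\alpha\cdot y-\frac{|\alpha|^2}{2\lambda}\Bigr),\qquad y_v^0=\frac{\ln(1/\eta)}{\gamma_v^-}-\mathbf 1[v=\infty]\ln S .$$

Then $U_0$ is convex, and $\nabla U_0(y)$ is the projection of $\lambda y$ onto $\Sigma$. Let $Y-y^0$ have density proportional to $e^{-U_0}$. Let $\zeta$ be independent of $Y$ with $\mathbb P(\zeta\ge x)=\exp(-\pi e^{2x})$, and set $T=Y+\zeta e_\infty$.

By Prékopa's theorem [14], marginals of log-concave functions are log-concave, so $U$ is convex. Mixtures of log-convex functions are log-convex, so $\lambda|y|^2/2-U$ is also convex. The gradient $\nabla U$ is an average of values of $\nabla U_0$. The density of $\zeta$ has logarithmic derivative at most $2$, so $\partial_\infty U\ge-2$. This proves (a). Part (b) follows because $U_0(y/\sqrt\lambda)$ increases to $|y|^2/2$ as $\lambda\downarrow0$.

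For (c), the value of $\sum_vy_v^0$ follows from the definition of $\kappa$. Since $U_0$ differs from the support function of $\Sigma$ by a bounded amount,

$$\mathbb E\,e^{t\alpha\cdot(Y-y^0)}<\infty\qquad(\alpha\in\Sigma,\ 0\le t<1).\tag{7}$$

Apply Markov's inequality at the vertices of $\Sigma$. Outside an event of negligible probability,

$$Y_p\ge0,\qquad R:=e^{-Y_\infty}\le S/\ln S,\qquad\sum_vY_v\le-\ln\ln S.\tag{8}$$

Together with the tail of $\zeta$, this gives the claim about $\mathcal G$.

On (8), $Q=\prod_pp^{\lfloor Y_p/\ln p\rfloor}$ is an integer with $Q/R\le e^{\sum_vY_v}\le1/\ln S$. Draw $s'$ from $Q\mathbb Z$ with weights $e^{-\pi s'^2/R^2}$, and let $D$ be the distance from $\theta$ to $Q^{-1}\mathbb Z$. For $\mathbb X=\mathbb R$, draw $s'$ from $\mathbb R$ instead and let $D=|\theta|$. Poisson summation, or the Fourier transform of the Gaussian, gives

$$\mathbb E[\cos2\pi s'\theta\mid Y]=e^{-\pi R^2D^2}+O(1/S)=\mathbb P\bigl(T\in\mathcal A(\theta)\mid Y\bigr)+O(1/S).$$

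The conditional probability that $|s'|>S$ is $O(1/S)$, which is negligible since $\Lambda>1$. The conditional probability that $|s'|<1$ is at most

$$\min\{1,2Q/R\}\le2e^{t\kappa\sum_vY_v},$$

whose mean is $O(\eta^t)$ by (7). Take $s=|s'|$ when (8) holds and $1\le|s'|\le S$, and $s=1$ otherwise. ∎

We write $P(\mathcal D)$ for $\mathbb P(T\in\mathcal D)$.

**Lemma 6** (Shifts).

*(i) For every Borel set, $P(\mathcal D+x)\le e^{C|x|}P(\mathcal D)$, where $C=\max_{\alpha\in\Sigma}|\alpha|$.*

*(ii) If $\mathcal D$ is an upper orthant or a half-space $\{y_v<x_0\}$, there is $\alpha\in\Sigma$ with*

$$P(\mathcal D+x)=P(\mathcal D)\,e^{-\alpha\cdot x+O(\lambda|x|^2)}\quad\text{for all }x.$$

*For an orthant, $\alpha\in\Sigma_+$. For a half-space, $\alpha=-\gamma e_v$ with $0\le\gamma\le\gamma_v^-$, and $\gamma\le2$ if $v=\infty$.*

*(iii) Let $\mathcal B=\{y_v<x_0\}$ satisfy $P(\mathcal B)=o(1)$, and suppose $\mathcal D+te_v\subset\mathcal D$ for all $t>0$. Then*

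$$P(\mathcal D\cap\mathcal B)=o\bigl(P(\mathcal D)+P(\mathcal B)\bigr).$$

*Proof.* Part (i) holds because $\nabla U\in\Sigma$.

For (ii), the function $x\mapsto-\ln P(\mathcal D+x)$ is convex by Prékopa's theorem. Conditioning on $T\in\mathcal D+x$, its gradient is $\mathbb E\nabla U$ and its Hessian is $\mathbb E\nabla^2U-\operatorname{Cov}(\nabla U)$. Hence the Hessian lies between $0$ and $\lambda I$, and

$$\operatorname{Cov}(\nabla U\mid T\in\mathcal D)\preceq\lambda I.\tag{9}$$

Take $\alpha=\mathbb E[\nabla U\mid T\in\mathcal D]$. The signs of its coordinates follow from the monotonicity of $P(\mathcal D+x)$, and the bounds on $\gamma$ from Lemma 5(a).

For (iii), let $\gamma$ be the number that (ii) gives for $\mathcal B$. It is the derivative at $x_0$ of the concave function $x\mapsto\ln\mathbb P(T_v<x)$. For each fixed $K$, Lemma 5(b) gives $x_0<y_v^0-K/\sqrt\lambda$ once $\lambda$ is small. With $\Phi$ the Gaussian distribution function, concavity yields

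$$\frac{\gamma}{\sqrt\lambda}\ge\ln\frac{\Phi(1-K)}{\Phi(-K)}-o(1).$$

Since $K$ is arbitrary, $\gamma/\sqrt\lambda\to\infty$.

Let $\mathcal N=\{\partial_vU\le-\gamma/2\}$. By (9) and Chebyshev's inequality, $P(\mathcal B\setminus\mathcal N)\le4\lambda\gamma^{-2}P(\mathcal B)$. The shift by $e_v/\sqrt\lambda$ maps $\mathcal D\cap\mathcal N$ into $\mathcal D$ and multiplies the density there by at least $e^{\gamma/(2\sqrt\lambda)-1/2}$. Thus $P(\mathcal D\cap\mathcal N)=o(P(\mathcal D))$. ∎

*Proof of the upper bounds in Theorem 3.* Put

$$w(\theta)=P(\mathcal A(\theta)),\qquad\Psi(\xi)=\sum_ja_j\,w(j\cdot\xi).$$

By Lemma 5, $\mathbb E\,G(s\xi)=\Psi(\xi)+\mathrm{negl}$. By (6), the rate follows once we show $\Psi\le V_\infty+\mathrm{negl}$ for some fixed $\lambda$.

**Step 1: The limit.** Fix $\xi$, and let $L=\{j\in\mathcal J:T\in\mathcal A(j\cdot\xi)\}$, so that $\Psi=\mathbb E\sum_{j\in L}a_j$. Put $T'=T+\ln(2J^2)\mathbf 1$. By Lemma 5(b), the laws of $T$ and $T'$ are at total variation distance $o(1)$. The sets $\mathcal A(j\cdot\xi)$, $j\in\mathcal J$, are increasing, so with probability $1-o(1)$ the points $T$ and $T'$ lie in exactly the same ones.

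On this event, $L$ contains every $j\in\mathcal J$ in its linear span. Indeed, such a $j$ satisfies $mj=m_1j_1+m_2j_2$ with $j_1,j_2\in L$ and integers of size at most $J$, where $m\ne0$. Then (A1) and (A2) give $T'\in\mathcal A(j\cdot\xi)$, so $j\in L$.

Therefore $\sum_{j\in L}a_j$ equals $a_0$, some $B_h$, or $G(0)$, according to the dimension of the span. It follows that $\Psi\le V_\infty+o(1)$.

This step does not use regularity. For an arbitrary encoder, run it with the original $G$ and any parameters satisfying the first inequality in (5). Letting $S\to\infty$ and then $\lambda\to0$ proves $V(S)\to V_\infty$.

**Step 2: One frequency.** We claim that for small $\lambda$, every $h\in\mathcal H$, and every $\theta$,

$$\sum_mb_m\,w(m\theta)\le-\sigma\,w(\theta)+\mathrm{negl}.\tag{10}$$

For any $\theta'$, at most $(\ln S)^{O(1)}$ of the orthants $\mathcal C(\theta',z)$ meet $\mathcal G$. To see this, take a point of $\mathcal C(\theta',z)\cap\mathcal G$ and round each $y_p$ down to a multiple of $\ln p$. The point stays in both sets. Two orthants with the same rounded coordinates would share a point of $\mathcal G$, contrary to (A3).

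Let $\Gamma_0$ consist of those $z$ for which $\mathcal C(m\theta,mz)$ meets $\mathcal G$ for some $1\le m\le J$. Its size is $(\ln S)^{O(1)}$, and for each $m$ these orthants are disjoint within $\mathcal G$. Hence

$$w(m\theta)=\sum_{z\in\Gamma_0}P\bigl(\mathcal C(\theta,z)+\ell_m\bigr)+\mathrm{negl}.$$

By Lemma 6(ii), each orthant $\mathcal C$ has an $\alpha\in\Sigma_+$ with

$$\sum_mb_mP(\mathcal C+\ell_m)=P(\mathcal C)\bigl(Z_h(\alpha)+O(\lambda)\bigr)\le-\sigma P(\mathcal C).$$

Summing over $\Gamma_0$ gives (10).

In the noise type, $\Psi(\xi)-a_0$ is the sum over $h\in\mathcal H$ of the left side of (10) at $\theta=h\cdot\xi$. This settles the noise type. In the remaining steps, $G$ is of barcode type and we may assume $\Psi(\xi)\ge V_\infty$.

**Step 3: Selecting a direction.** By Step 1, with probability $1-o(1)$ the set $L$ spans the line of some $h\in\mathcal H$. So for distinct $h,h'\in\mathcal H$, the set $\mathcal A(h\cdot\xi)\cap\mathcal A(h'\cdot\xi)$ has probability $o(1)$. Harris's inequality [15] states that increasing events are nonnegatively correlated under a product measure. Applied to the Gaussian of Lemma 5(b), it gives $w(h\cdot\xi)\,w(h'\cdot\xi)=o(1)$. Hence a single $h\in\mathcal H$ has $w(h\cdot\xi)=1-o(1)$. Put $\theta=h^*\cdot\xi$ and $\phi=h\cdot\xi$.

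The cube $y^0+[-1/\lambda,1/\lambda]^d$ has probability $1-o(1)$. For large $S$, its top corner has coordinate sum below $-\ln2$. Any upper orthant that meets the cube contains this corner. By (A3), only one orthant $\mathcal C=\mathcal C(\phi,z)$ does so, and therefore $P(\mathcal C)=1-o(1)$.

The complement of $\mathcal C$ is a union of half-spaces $\mathcal B_v=\{y_v<x_v\}$, from which we omit any empty ones. Put $u=\sum_vP(\mathcal B_v)$, so that $u=o(1)$.

**Step 4: Along the stripes.** Fix $1\le l\le J$. The half-spaces $\mathcal B_v+\ell_l$ have probability $O(u)$ by Lemma 6(i). Their pairwise intersections have probability $o(u)$ by Lemma 6(iii).

Let $\mathcal D$ be the union of the orthants $\mathcal C(l\phi,z')$ with $z'\ne lz$. By (A1) and (A3), the set $\mathcal D\cap\mathcal G$ is covered by these half-spaces. Lemma 6(iii) gives $P(\mathcal D)\le o(P(\mathcal D)+u)+\mathrm{negl}$, so $P(\mathcal D)\le o(u)+\mathrm{negl}$. Using Lemma 6(ii), we obtain

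$$1-w(l\phi)=\sum_vP(\mathcal B_v)\,|l|_v^{g_v}+o(u)+\mathrm{negl},$$

where each $g_v$ is independent of $l$ and lies in the interval of Lemma 4. Thus

$$\sum_lc_l\bigl(1-w(l\phi)\bigr)\ge(\sigma-o(1))\,u-\mathrm{negl}.\tag{11}$$

**Step 5: Mixed terms.** Let $\theta_2=\theta_1+l\phi$ with $|l|\le J$, and fix $K>0$. Suppose $y$ lies in both $\mathcal C(\theta_1,z_1)$ and $\mathcal C+Ke_\infty$. Then

$$|\theta_2-z_1-lz|\le e^{y_\infty}(1+Je^{-K}),\qquad|z_1+lz|_p\le e^{y_p},$$

so $y+Je^{-K}e_\infty\in\mathcal A(\theta_2)$. The complement of $\mathcal C+Ke_\infty$ is a union of half-spaces of probability $O_K(u)$. Lemma 6(i) and (iii) now give, for each fixed $K$,

$$w(\theta_1)\le\exp(CJe^{-K})\,w(\theta_2)+o\bigl(w(\theta_1)+u\bigr).$$

The roles of $\theta_1$ and $\theta_2$ are symmetric, and $K$ is arbitrary. Also $w(m\theta)=O(w(\theta))$ for $1\le|m|\le J$, by (A1) and Lemma 6(i). For these $m$ we conclude that

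$$w(m\theta+l\phi)=w(m\theta)+o\bigl(w(\theta)+u\bigr).\tag{12}$$

Finally, write $j=mh^*+lh$ in the definition of $\Psi$. Combining (10)–(12),

$$\begin{aligned}\Psi(\xi)-V_\infty&=\sum_mb_mw(m\theta)-\sum_lc_l\bigl(1-w(l\phi)\bigr)+o\bigl(w(\theta)+u\bigr)\\&\le-(\sigma-o(1))\bigl(w(\theta)+u\bigr)+\mathrm{negl}.\end{aligned}$$

For a small fixed $\lambda$, this is at most negligible. Hence $V(S)-V_\infty=O(S^{-t/\Lambda})$ for all $t<1$ and $\Lambda>1/\beta$, which completes the proof of Theorem 3. ∎

The noise type contains an extension of Fejér's problem.

**Corollary 7** (Averages of dilates). *Let $f(\theta)=\sum_{m=1}^Jb_m\cos2\pi m\theta$ with $f(0)<0$, and form $Z$ from the $b_m$ using all places. Let $\beta=\min\{1,\inf_{Z(\alpha)=0}\bar\alpha\}$. Then, with $w$ ranging over probability vectors,*

$$\min_w\max_\theta\sum_{s=1}^Sw_sf(s\theta)=S^{-\beta+o(1)} .$$

*Proof.* For large $a_0$, the function $G(\xi)=a_0+f(\xi_1)$ is of noise type. For the upper bound, let $w$ be the law of the factor in Lemma 5 and apply (10). For the lower bound, integrate any average of dilates against the spectral measure of the field in Section V-A. ∎

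*Relation to prior work.* Mixtures of kernels supported on arithmetic progressions are a standard tool for van der Corput sets; see, e.g., [16]. Step 2 is close in spirit to Pólya's theorem on positive forms [17], where a slowly varying multiplier turns the sign of a polynomial into the sign of its coefficients. The ingredient specific to our problem is the simplex $\Sigma$. It lets the three constraints in (8) share the range $[1,S]$ in exactly the proportions that the construction achieves.

## VI. Examples

Table I evaluates (2) for five filter banks. These are calculations within the model; we ran no experiments on trained editors.

**Table I.** Best invariant pattern and exponent. A smaller $\beta$ means a larger gain.

| Encoder | Pattern | $\beta$, real factors | $\beta$, integer factors |
|---|---|---|---|
| Difference $(1,-1)$ | white noise | 1 | 1 |
| Five-point Laplacian | diagonal barcode | 1 | 1 |
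| Scharr gradient | axis barcode | 0.208 | 0.208 |
| Step $(1,1,1,-1,-1,-1)$ | white noise | 0.546 | 0.546 |
| Texture $(1,-1,1,-1,1,-1)$ | white noise | 1 | 0.428 |

*Difference and Laplacian.* For the difference, $Z=-2$ has no zero. For the Laplacian, $a_0=20$ and $V_\infty=24$, with $W=4$ and $Z=-32+8\cdot2^{\alpha_2-\alpha_\infty}$. Any zero has $\bar\alpha\ge2$, so $\beta=1$.

*Gradients.* Take the filter $(1,0,-1)\otimes(1,t,1)$ and its transpose, with $2<t<4$. All off-axis coefficients are nonpositive. On either axis, $c_1=8t$ and $c_2=-2t^2$, and the only nonzero $b_m$ is $b_2$. So $Z$ has no zero, every $\gamma_p$ is infinite, and

$$\frac1\beta=1+\frac1{\log_2(4/t)} .$$

This gives every $\beta\in(0,1/2)$. The Scharr operator has $t=10/3$. The Sobel operator has $t=2$ and is irregular.

*Step filter.* For real factors, $\beta$ is the root of $3=3^{1-\beta}+2\cdot4^{-\beta}+5^{-\beta}$. Raising any $\alpha_p$ does not increase $Z$, so integer factors give the same value.

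*Texture filter.* With $x_p=p^{\alpha_p-\alpha_\infty}$,

$$Z/2=-5+4x_2-3x_3+2x_2^2-x_5 .$$

For real factors all $\alpha_p$ vanish. Pairing consecutive terms then shows $Z<0$, so $\beta=1$.

For integer factors there is a zero with $2^{\alpha_2}=\sqrt{11/2}-1$ and all other coordinates zero. No zero has smaller $\bar\alpha$. Indeed, given $\bar\alpha$ and $\alpha_\infty$, the value of $Z$ is largest at $\alpha_2=\bar\alpha$ and $\alpha_3=\alpha_5=0$. That value decreases in $\alpha_\infty\in[0,\bar\alpha]$, because $8\ln2>3\ln3+\ln5$. Hence

$$\beta=\log_2\bigl(\sqrt{11/2}-1\bigr)\approx0.428 .$$

The perturbation that attains this rate correlates two pixels of a row according to the power of $2$ that divides their distance.

## VII. Conclusion

We determined the worst-case protection against a resize that aliases and whose factor is unknown. In contrast to the antialiased case, a fixed level of protection survives every factor. Knowing the range adds $S^{-\beta+o(1)}$, where $\beta$ is read from the encoder's autocorrelation and can depend on whether the factors are real or integer.

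The analysis is limited to linearized convolutional encoders and to sampling grids of unknown offset. For irregular encoders, including those that respond best to constants, we identify the limit but not the rate. The rate is asymptotic, and its effect on the short ranges used by current editors remains to be measured.
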